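\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\title{\textbf{A Short Proof of Error Bounds for Penalized Doubly Robust
Regression with Longitudinal Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}_N}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bs}{\beta^\star}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\maketitle

\begin{abstract}
Robust fits of sparse longitudinal models combine data-dependent weights with
nonconvex penalties. The main theorem of Wang, Lu, Zhang and Ran (2026) bounds
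the estimation and prediction errors of such a fit under restricted strong
convexity on a cone. We derive these bounds, with the same constants, from one
derivative along the segment joining the fit to the truth. For SCAD and MCP we
minimize over the cone itself, and the same derivative shows that the constraint
is inactive. No side constraint, solution path or convergent algorithm is needed.
The printed theorem requires a correction: we give a model that satisfies all of
its hypotheses and in which every SCAD or MCP stationary point violates both
bounds. Our version contains every case covered by the original proof, which adds
a condition on the fitted coefficients. When the concavity of the penalty is below
the curvature of the loss, it also gives a local minimizer satisfying the bounds
without that condition. Under a smaller concavity, the bounds hold at every step of
the local linear approximation algorithm started at zero.
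\end{abstract}

\section{Introduction}

Studies that follow subjects over time are commonly analyzed with the linear
mixed-effects model of \citet{laird1982}. When there are many predictors and some
records are unreliable, the fit must be both sparse and robust. For this purpose
\citet{wang2026} proposed DAR-R, which downweights suspicious observations,
profiles out the random effects, and applies an adaptive Lasso, SCAD
\citep{fanli2001} or MCP \citep{zhang2010} penalty. Their main result, Theorem~1,
asserts that a stationary point has estimation error $O(\lambda\sqrt s/\alpha)$ and
prediction error $O(\lambda^2s/\alpha)$. Here $\lambda$ is the penalty level, $s$ is
the sparsity, and $\alpha$ is the curvature of the loss on a cone.

For convex penalties, such bounds are classical \citep{bickel2009,negahban2012},
and \citet{huang2012} obtain them for the weighted Lasso directly from the
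first-order conditions. Folded-concave penalties take more work, because the error
of a stationary point may lie outside the cone. \citet{zhangzhang2012} treat global
minimizers under a null-consistency condition. \citet{loh2015} treat all stationary
points of a problem with an $\ell_1$ side constraint; they assume a curvature
inequality in every direction, localize the error, and compare the penalty with the
$\ell_1$ norm. The closest work is \citet{feng2019}, who need curvature only on a
cone. They consider solutions joined to the origin by a continuous path of
solutions, and show that the path cannot leave the cone when curvature dominates
concavity. The last two papers also prove results that we do not pursue, on
nonconvex losses and on sharper rates, respectively.

The proof of \citet{wang2026} passes instead through the local linear approximation
(LLA) of \citet{zouli2008}. It supposes that LLA converges, views the limit as a
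weighted Lasso solution, and assumes that the limiting weights of the inactive
coordinates dominate both the active weights and twice the score. This assumption
does not appear in their theorem, and without it the theorem is false for SCAD and
MCP. We therefore prove a corrected statement.

This paper uses one inequality, obtained by moving the fit a little toward the true
coefficient. A cone contains the segment from each of its points to its vertex, so
the inequality holds at a minimizer over the cone as well as at a stationary point.
At that minimizer it both bounds the error and excludes the boundary of the cone,
apart from the vertex. The inequality is the familiar first-order basic inequality
\citep[cf.][Lemma~1]{huang2012}, and we claim no novelty for the convex case. The
observation that concavity below curvature keeps solutions inside the cone is due to
\citet{feng2019}. Finding a local minimizer by showing that a constraint is inactive
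is also an old device, used with balls by \citet{fanli2001} and \citet{loh2017}. Our
simplification is to take the cone as the constraint set. Curvature is then
available from the start, and there is no path to construct or follow.

We make three contributions. First, we give a half-page proof that covers everything
established by the original argument and produces a SCAD or MCP local minimizer
satisfying the same bounds. Second, a separate short induction gives the bounds for
the output of LLA, again with curvature only on the cone. Third, two examples show
that one must both restrict the penalty and specify the stationary point.

Section~\ref{sec:method} recalls the model and objective, and
Section~\ref{sec:algo} recalls LLA. Section~\ref{sec:theory} states the bounds,
Section~\ref{sec:examples} presents the examples, and Section~\ref{sec:conclusion}
concludes. All proofs are in the appendix.

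\section{Methodology}\label{sec:method}

\subsection{Model Specification}

Subject $i\in\{1,\dots,n\}$ contributes $T_i$ responses
\[
Y_i=X_i\bs+Z_ib_i+\varepsilon_i ,
\]
with fixed effect $\bs\in\R^p$, random effect $b_i\in\R^q$ and noise
$\varepsilon_i$. Put $N=\sum_iT_i$, $S=\{j:\bs_j\ne0\}$ and $s=|S|$, where
$1\le s<p$. The stacked response and design are $Y$ and $X$.

\subsection{Profiled Objective}

Let $W_i$ be a diagonal matrix of observation weights in $[0,1]$, and let $D$ be a
positive definite working covariance. Both may depend on the data in any way.
Eliminating the random effects gives
\[
\tilde W_i=W_i-W_iZ_i(Z_i^\top W_iZ_i+D^{-1})^{-1}Z_i^\top W_i .
\]
This matrix is positive semidefinite, because
$r^\top\tilde W_ir=\min_b\{(r-Z_ib)^\top W_i(r-Z_ib)+b^\top D^{-1}b\}$.
With $\tilde W=\mathrm{blkdiag}(\tilde W_1,\dots,\tilde W_n)$, the objective in
Section~4 of \citet{wang2026} is
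\[
Q(\beta)=\cL(\beta)+\sum_{j=1}^p p_j(|\beta_j|),\qquad
\cL(\beta)=\frac1{2N}(Y-X\beta)^\top\tilde W(Y-X\beta).
\]
We call $\lambda_j=p_j'(|\beta_j|)$ the \emph{slopes} at $\beta$, using the right
derivative at zero. A point is \emph{stationary} if all one-sided directional
derivatives of $Q$ there are nonnegative. Equivalently, $\nabla\cL(\beta)+z=0$ for
some $z$ with $z_j\in\lambda_j\,\partial|\beta_j|$. Local minimizers are stationary.

\section{Computation}\label{sec:algo}

For a folded-concave penalty $p_j=p_\lambda$ and fixed $\tilde W$, LLA started at
zero is
\begin{equation}\label{eq:lla}
\beta^{(0)}=0,\qquad
\beta^{(k+1)}\in\arg\min_{\beta\in\R^p}
\Big\{\cL(\beta)+\sum_{j=1}^p p_\lambda'(|\beta_j^{(k)}|)\,|\beta_j|\Big\}.
\end{equation}
Each step can be written as a convex quadratic program that is bounded below, so a
minimizer exists. Any minimizer may be chosen.

\section{Theoretical Properties}\label{sec:theory}

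\subsection{Notation and Assumptions}

Write $\xi=\nabla\cL(\bs)$, $G=X^\top\tilde WX/N$ and $\|v\|_G^2=v^\top Gv$. Then
$\nabla\cL(\bs+v)=\xi+Gv$, and $\|v\|_G^2=\|\tilde W^{1/2}Xv\|_2^2/N$ is the
prediction error of $\bs+v$. Define the margin and the cone
\[
m(v)=3\|v_S\|_1-\|v_{S^c}\|_1,\qquad \cC=\{v\in\R^p:m(v)\ge0\}.
\]

\begin{assumption}\label{ass:pen}
\textbf{Penalty regularity.} The penalty is the adaptive Lasso,
$p_j(t)=\lambda\omega_jt$ with $\omega_j\ge0$, or else $p_j=p_\lambda$, where
$p_\lambda(0)=0$ and
\[
p_\lambda'(t)=\min\Big\{\lambda,\frac{(a\lambda-t)_+}{a-1}\Big\}
\ \ (\text{SCAD},\ a>2)
\quad\text{or}\quad
p_\lambda'(t)=\Big(\lambda-\frac ta\Big)_+\ \ (\text{MCP},\ a>1).
\]
In the last two cases $0\le p_\lambda'\le\lambda=p_\lambda'(0)$, and $p'_\lambda$ is
$\mu$-Lipschitz, where the \emph{concavity} $\mu$ is $1/(a-1)$ for SCAD and $1/a$
for MCP.
\end{assumption}

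\begin{assumption}\label{ass:score}
\textbf{Score calibration.} $\lambda>0$ and $\lambda\ge2\|\xi\|_\infty$.
\end{assumption}

\begin{assumption}\label{ass:rsc}
\textbf{Restricted strong convexity.} For some $\alpha>0$ and $\tau\ge0$,
\begin{equation}\label{eq:rsc}
\|v\|_G^2\ge\alpha\|v\|_2^2-\tau\frac{\log p}N\|v\|_1^2\qquad(v\in\cC),
\end{equation}
and $\kappa:=\alpha-16\tau s(\log p)/N\ge\alpha/2$.
\end{assumption}

On the cone $\|v\|_1\le4\|v_S\|_1\le4\sqrt s\|v\|_2$, so \eqref{eq:rsc} gives
\begin{equation}\label{eq:re}
\|v\|_G^2\ge\kappa\|v\|_2^2\qquad(v\in\cC).
\end{equation}

\noindent\textbf{Remark.}
The theorem of \citet{wang2026} assumes $\lambda\ge2\|\xi\|_\infty$ and seven
conditions:
(W1) independent subjects, bounded $T_i$, and conditionally centered $b_i$ and
$\varepsilon_{it}$ with $2+\delta$ moments;
(W2) sub-Gaussian covariates whose second-moment matrix has eigenvalues bounded away
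from $0$ and $\infty$;
(W3) $s\log p=o(N)$ and $s\ll p$;
(W4) weights in $[0,1]$ that are bounded away from zero on most observations;
(W5) one of the three penalties, with $\lambda\asymp\sqrt{(\log p)/N}$;
(W6) a score within $o_p(\lambda)$, in sup norm, of the score computed with
population weights and covariance; and
(W7) inequality \eqref{eq:rsc} with probability tending to one.
Under these hypotheses, Assumptions~\ref{ass:pen}--\ref{ass:rsc} hold on the event
in (W7) for all large $N$, and $\kappa\to\alpha$. Our two theorems are deterministic
and do not use (W1), (W2), (W4) or (W6).

\subsection{Theoretical Results}

The bounds in question, with the constants from the original proof, are
\begin{equation}\label{eq:bounds}
\|\hat\beta-\bs\|_2\le\frac{6\lambda\sqrt s}{\alpha},\qquad
\frac1N\|\tilde W^{1/2}X(\hat\beta-\bs)\|_2^2\le\frac{18\lambda^2s}{\alpha}.
\end{equation}

\begin{theorem}[Non-asymptotic bounds]\label{thm:main}
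Let Assumptions~\ref{ass:pen}--\ref{ass:rsc} hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For any of the three penalties, let $\hat\beta$ be a stationary point whose
slopes satisfy
\begin{equation}\label{eq:sep}
\ell:=\min_{j\notin S}\lambda_j>0,\qquad
\ell\ge\max\Big\{2\|\xi\|_\infty,\ \max_{j\in S}\lambda_j\Big\}.
\end{equation}
Then $\hat\beta\in\bs+\cC$, and \eqref{eq:bounds} holds with $\ell$ in place of
$\lambda$.
\item For SCAD and MCP, every stationary point in $\bs+\cC$ satisfies
\eqref{eq:bounds}.
\item For SCAD and MCP with $\mu<\kappa$, the set $\bs+\cC$ contains an
unconstrained local minimizer of $Q$, which therefore satisfies \eqref{eq:bounds}.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) is all that the appendix of \citet{wang2026} proves of their Theorem~1.
Condition \eqref{eq:sep} is introduced there during the proof, and
$\ell\asymp\lambda$ is assumed in order to absorb $\ell/\lambda$ into the constants.
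For the ordinary Lasso, \eqref{eq:sep} is automatic and $\ell=\lambda$. For SCAD and
MCP, it presupposes that every inactive coefficient has been estimated to within
$a\lambda$. Part (iii) assumes nothing about the fit or the signal strength, and its
condition holds for all large $N$ whenever $\mu<\alpha$.
\end{remark}

\begin{theorem}[Algorithmic output]\label{thm:lla}
Let Assumptions~\ref{ass:pen}--\ref{ass:rsc} hold for SCAD or MCP, with
$\mu\le\kappa/9$. Then every iterate $\beta^{(k)}$, $k\ge1$, of \eqref{eq:lla}
satisfies \eqref{eq:bounds}, and so does every limit point.
\end{theorem}

\begin{remark}
The construction in Theorem~\ref{thm:main}(iii) uses the unknown $\bs$.
Theorem~\ref{thm:lla} supplies a computable estimator, at the price of a larger $a$.
Controlling each LLA step by the preceding one is a known strategy
\citep{huang2012,fan2014}. The extra step here is to translate an error lying
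outside $\cC$ back into $\cC$, so that \eqref{eq:rsc} suffices.
\end{remark}

\section{Counterexample Study}\label{sec:examples}

\subsection{Data Generation}

Fix SCAD or MCP with any admissible $a$. In both scenarios the subjects are i.i.d.,
$T_i=1$ and $Z_i=0$, so $\tilde W_i=W_i$. We write $(x,\varepsilon,w)$ for the
covariate, noise and weight of one subject. The weights involve no estimated
quantities, so (W6) holds trivially.

\begin{description}
\item[S1: More predictors than observations.]
Take $p=2N$, $\bs=(1,0,\dots,0)^\top$ and $w=1$. Let $x\sim N(0,\nu^2I)$ and
$\varepsilon\sim N(0,1)$ be independent, where $\nu>0$ is any constant. Set
$\lambda=4\nu\sqrt{(\log p)/N}$.

\item[S2: Skewed noise and Huber weights.]
Take $p=\lfloor N^{1/4}\rfloor$, $\bs=(1,1,1,0,\dots,0)^\top$,
$\lambda=300\sqrt{(\log p)/N}$ and $c=1/(100a)$. For independent fair signs
$R_j,R_j'$, put
\[
x_j=\sqrt{6c/5}\,\big(R_j-R_{j+1}+R_j'/\sqrt{10}\big),\qquad 1\le j\le p.
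\]
Then $|x_j|\le1$, and $x$ is sub-Gaussian with covariance $\Sigma=\frac65cA$. Here
$A$ is tridiagonal, with $2.1$ on the diagonal and $-1$ beside it, so its
eigenvalues lie in $[0.1,4.1]$. Given $x$, draw $\eta\in\{-1,1\}$ with mean
$1.44\lambda\mathbf 1^\top\Sigma^{-1}x$. This is possible for large $N$, since that
quantity is uniformly $O(\lambda p)=o(1)$. Independently of $(x,\eta)$, let
$\zeta=1$ with probability $2/3$ and $\zeta=-2$ otherwise. Set
$\varepsilon=\eta\zeta$ and $w=\min(1,1/|\varepsilon|)$. Thus
$\E(\varepsilon\mid x)=0$, $\E(\varepsilon^2\mid x)=2$ and $w\ge1/2$.
\end{description}

Both scenarios satisfy (W1)--(W6) by construction.

\subsection{Main Results}

\begin{proposition}[Distant local minimizers]\label{prop:far}
In S1, with probability tending to one,
Assumptions~\ref{ass:pen}--\ref{ass:rsc} hold with $\alpha=\nu^2/32$, and $Q$ has
local minimizers arbitrarily far from $\bs$.
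\end{proposition}

\begin{remark}
This is the familiar interpolation obstruction for bounded penalties. Since $\nu$ is
arbitrary, no bound on $\mu/\alpha$ makes \eqref{eq:bounds} true for all local
minimizers.
\end{remark}

\begin{proposition}[No accurate stationary point]\label{prop:none}
In S2, with probability tending to one,
Assumptions~\ref{ass:pen}--\ref{ass:rsc} hold with $\alpha=c/20$ and $\tau=0$, and
every stationary point of $Q$ satisfies
\[
\|\hat\beta-\bs\|_2\ge a\lambda\sqrt{p-3},\qquad
\|\hat\beta-\bs\|_G^2\ge\alpha a^2\lambda^2(p-3).
\]
\end{proposition}

\begin{remark}
Here $s=3$ and $p\to\infty$. The printed theorem thus fails for any fixed constants,
whether $\hat\beta$ means the global minimizer, an LLA limit, or the best stationary
point. The example exploits two things that (W1)--(W7) allow: a concavity much larger
than the curvature, and a weighted score with bias of order $\lambda$.
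\end{remark}

\section{Conclusion}\label{sec:conclusion}

The DAR-R error bounds follow from a single directional derivative. For SCAD and
MCP, minimizing over the cone turns that derivative into a complete existence proof.
The examples show that the condition on concavity cannot simply be deleted and that
the conclusion cannot cover all local minimizers. We do not claim that the thresholds
$\kappa$ and $\kappa/9$ are sharp. In particular, it would be useful to know whether
Theorem~\ref{thm:lla} holds for all $\mu<\kappa$.

\begin{thebibliography}{99}

\bibitem[Bickel et~al.(2009)]{bickel2009}
Bickel, P.~J., Ritov, Y. and Tsybakov, A.~B. (2009). Simultaneous analysis of Lasso
and Dantzig selector. \emph{Annals of Statistics} 37: 1705--1732.

\bibitem[Fan and Li(2001)]{fanli2001}
Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood
and its oracle properties. \emph{Journal of the American Statistical Association}
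96: 1348--1360.

\bibitem[Fan et~al.(2014)]{fan2014}
Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave
penalized estimation. \emph{Annals of Statistics} 42: 819--849.

\bibitem[Feng and Zhang(2019)]{feng2019}
Feng, L. and Zhang, C.-H. (2019). Sorted concave penalized regression.
\emph{Annals of Statistics} 47: 3069--3098.

\bibitem[Huang and Zhang(2012)]{huang2012}
Huang, J. and Zhang, C.-H. (2012). Estimation and selection via absolute penalized
convex minimization and its multistage adaptive applications.
\emph{Journal of Machine Learning Research} 13: 1839--1864.

\bibitem[Laird and Ware(1982)]{laird1982}
Laird, N.~M. and Ware, J.~H. (1982). Random-effects models for longitudinal data.
\emph{Biometrics} 38: 963--974.

\bibitem[Loh and Wainwright(2015)]{loh2015}
Loh, P.-L. and Wainwright, M.~J. (2015). Regularized M-estimators with nonconvexity:
statistical and algorithmic theory for local optima.
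\emph{Journal of Machine Learning Research} 16: 559--616.

\bibitem[Loh and Wainwright(2017)]{loh2017}
Loh, P.-L. and Wainwright, M.~J. (2017). Support recovery without incoherence: a
case for nonconvex regularization. \emph{Annals of Statistics} 45: 2455--2482.

\bibitem[Negahban et~al.(2012)]{negahban2012}
Negahban, S.~N., Ravikumar, P., Wainwright, M.~J. and Yu, B. (2012). A unified
framework for high-dimensional analysis of M-estimators with decomposable
regularizers. \emph{Statistical Science} 27: 538--557.

\bibitem[Raskutti et~al.(2010)]{raskutti2010}
Raskutti, G., Wainwright, M.~J. and Yu, B. (2010). Restricted eigenvalue properties
for correlated Gaussian designs. \emph{Journal of Machine Learning Research} 11:
2241--2259.

\bibitem[Wang et~al.(2026)]{wang2026}
Wang, Y., Lu, Y., Zhang, T. and Ran, M. (2026). Adaptive penalized doubly robust
regression for longitudinal data. arXiv:2602.21711.

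\bibitem[Zhang(2010)]{zhang2010}
Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave
penalty. \emph{Annals of Statistics} 38: 894--942.

\bibitem[Zhang and Zhang(2012)]{zhangzhang2012}
Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for
high-dimensional sparse estimation problems. \emph{Statistical Science} 27:
576--593.

\bibitem[Zou and Li(2008)]{zouli2008}
Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized
likelihood models. \emph{Annals of Statistics} 36: 1509--1533.

\end{thebibliography}

\newpage
\appendix
\section*{Proofs}

Theorem~\ref{thm:main} uses only \eqref{eq:re} and the following lemma.

\subsection*{A.1. Auxiliary Lemma}

\begin{lemma}[Moving toward the truth]\label{lem:ray}
Let $\beta=\bs+\Delta$ have slopes $\lambda_j$, and suppose that the derivative of
$Q$ at $\beta$ in the direction $-\Delta$ is nonnegative. Then for every
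$\ell\ge\max\{2\|\xi\|_\infty,\max_{j\in S}\lambda_j\}$,
\begin{equation}\label{eq:ray}
\|\Delta\|_G^2
\ \le\ -\xi^\top\Delta+\sum_{j=1}^p\lambda_j\big(|\bs_j|-|\beta_j|\big)
\ \le\ \frac\ell2\,m(\Delta)+\sum_{j\notin S}(\ell-\lambda_j)|\Delta_j| .
\end{equation}
\end{lemma}

\begin{proof}
In the direction $-\Delta$, the loss has derivative
$-\xi^\top\Delta-\|\Delta\|_G^2$, and $|\beta_j|$ has derivative at most
$|\bs_j|-|\beta_j|$ by convexity. This gives the first inequality. For the second,
use $-\xi^\top\Delta\le\frac\ell2\|\Delta\|_1$, and note that $|\bs_j|-|\beta_j|$ is
at most $|\Delta_j|$ on $S$ and equals $-|\Delta_j|$ off $S$.
\end{proof}

\subsection*{A.2. Theorems and Propositions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Delta=\hat\beta-\bs$. The three parts come from three bounds on the last sum
in \eqref{eq:ray}.

(i) The sum is nonpositive, so $0\le\|\Delta\|_G^2\le\frac\ell2m(\Delta)$. Hence
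$\Delta\in\cC$, and by \eqref{eq:re},
\begin{equation}\label{eq:chain}
\kappa\|\Delta\|_2^2\le\|\Delta\|_G^2\le3\ell\|\Delta_S\|_1
\le3\ell\sqrt s\,\|\Delta\|_2 .
\end{equation}
Thus $\|\Delta\|_2\le3\ell\sqrt s/\kappa$ and $\|\Delta\|_G^2\le9\ell^2s/\kappa$.
These imply the stated bounds, since $\kappa\ge\alpha/2$.

(ii) Take $\ell=\lambda$. The sum is at most $\lambda\|\Delta_{S^c}\|_1$, so the
right side of \eqref{eq:ray} is at most
$\frac\lambda2(3\|\Delta_S\|_1+\|\Delta_{S^c}\|_1)\le3\lambda\|\Delta_S\|_1$. Hence
\eqref{eq:chain} holds again.

(iii) On the closed cone $\cC$ we have
$Q(\bs+v)\ge\xi^\top v+\frac\kappa2\|v\|_2^2$, so $Q$ attains its minimum over
$\bs+\cC$ at some $\hat\beta$. The segment from $\hat\beta$ to $\bs$ stays in this
set, so Lemma~\ref{lem:ray} applies with $\ell=\lambda$. Off $S$ we have
$\lambda-\lambda_j\le\mu|\Delta_j|$, so the sum is at most $\mu\|\Delta\|_2^2$ and
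\[
(\kappa-\mu)\|\Delta\|_2^2\le\frac\lambda2\,m(\Delta).
\]
If $\Delta\ne0$, then $m(\Delta)>0$. So $\hat\beta$ is interior to $\bs+\cC$ and is
an unconstrained local minimizer. If $\Delta=0$, take a cube centered at $\bs$ on
which $|\partial_j\cL(\beta)|<\frac34\lambda<p_\lambda'(|\beta_j|)$ for all
$j\notin S$. From any point of the cube, shrinking the inactive coordinates to zero
does not increase $Q$, and it ends in $\bs+\cC$, where $Q\ge Q(\bs)$. So $\hat\beta$
is again a local minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lla}]
For $\theta\in[-\lambda,\lambda]^S$, define
\[
\Psi_\theta(v)=-\xi^\top v-\sum_{j\in S}\theta_j\sign(\bs_j)v_j
-\lambda\|v_{S^c}\|_1 .
\]
Each $\Psi_\theta$ is superadditive, positively homogeneous and at most
$\frac\lambda2m$. In particular, $\Psi_\theta(v)\ge0$ implies $v\in\cC$. Write
$\Psi_{\rm L}$ for the choice $\theta_j=\lambda$, and $\Psi_\star$ for
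$\theta_j=p_\lambda'(|\bs_j|)$. Then $2\Psi_\star-\Psi_{\rm L}$ also belongs to this
family.

Let $\Delta^{(k)}=\beta^{(k)}-\bs$. Apply the first inequality of \eqref{eq:ray} to
the weighted Lasso problem \eqref{eq:lla}. On $S$ we have
$|\bs_j|-|\bs_j+v_j|\le-\sign(\bs_j)v_j$. For every $j$, the weight
$p_\lambda'(|\beta_j^{(k)}|)$ is within $\mu|\Delta_j^{(k)}|$ of
$p_\lambda'(|\bs_j|)$, and it equals $\lambda$ when $k=0$. Therefore
\begin{equation}\label{eq:rec}
\|\Delta^{(1)}\|_G^2\le\Psi_{\rm L}(\Delta^{(1)}),\qquad
\|\Delta^{(k+1)}\|_G^2\le\Psi_\star(\Delta^{(k+1)})
+\mu\|\Delta^{(k)}\|_2\|\Delta^{(k+1)}\|_2 .
\end{equation}
Let $M$ be the maximum of $\Psi(u)$ over $\Psi\in\{\Psi_{\rm L},\Psi_\star\}$ and
over the compact set $\{u\in\cC:\|u\|_G\le1\}$, and fix a maximizing pair $(\Psi,u)$.
Both functions are at most $M\|\cdot\|_G$ on $\cC$. Also
$0\le M\le\frac\lambda2m(u)\le\frac32\lambda\sqrt{s/\kappa}$ by \eqref{eq:re}. It
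therefore suffices to prove
\begin{equation}\label{eq:ind}
\max\big\{\|\Delta^{(k)}\|_G,\ \sqrt\kappa\|\Delta^{(k)}\|_2\big\}\le\tfrac98M
\qquad(k\ge1).
\end{equation}

For $k=1$, \eqref{eq:rec} gives $\Delta^{(1)}\in\cC$ and then
$\sqrt\kappa\|\Delta^{(1)}\|_2\le\|\Delta^{(1)}\|_G\le M$. Suppose \eqref{eq:ind}
holds for $k$, and put $v=\Delta^{(k+1)}$ and $r=\sqrt\kappa\|v\|_2$. Since
$\mu\le\kappa/9$,
\begin{equation}\label{eq:step}
\|v\|_G^2\le\Psi_\star(v)+Mr/8 .
\end{equation}
If $v\in\cC$, this gives $r\le\|v\|_G\le\frac98M$. If $v\notin\cC$, every member of
the family is negative at $v$, so
\[
-Mr/8\le\Psi_\star(v)<0,\qquad \Psi_{\rm L}(v)>2\Psi_\star(v)\ge-Mr/4 .
\]
Hence $\Psi(v+ru/4)\ge\Psi(v)+Mr/4\ge0$, and $v+ru/4\in\cC$. Applying \eqref{eq:re}
to this vector and to $u$ gives
\[
r\le\sqrt\kappa\|v+ru/4\|_2+\tfrac r4\sqrt\kappa\|u\|_2
\le\|v+ru/4\|_G+\tfrac r4\le\|v\|_G+\tfrac r2 .
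\]
Thus $r\le2\|v\|_G$. Since $\Psi_\star(v)<0$, \eqref{eq:step} now yields
$\|v\|_G\le M/4$ and $r\le M/2$. This proves \eqref{eq:ind}. The bounds pass to limit
points by continuity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:far}]
For a design with i.i.d.\ $N(0,\nu^2I)$ rows, Theorem~1 of \citet{raskutti2010}
states that, with probability at least $1-c_1e^{-c_2N}$ for universal $c_1,c_2>0$,
\[
\frac{\|Xv\|_2}{\sqrt N}\ge\frac\nu4\|v\|_2-9\nu\sqrt{\frac{\log p}N}\,\|v\|_1
\qquad\text{for all }v\in\R^p .
\]
This implies \eqref{eq:rsc} with $\alpha=\nu^2/32$ and $\tau=81\nu^2$. Given the
noise, each $\xi_j$ is centered Gaussian with variance
$\nu^2\sum_i\varepsilon_i^2/N^2$. With probability tending to one,
$\sum_i\varepsilon_i^2\le3N/2$. In that case a union bound shows that
$\|\xi\|_\infty>\lambda/2$ has conditional probability at most $2p^{-1/3}$.

Almost surely, any $N$ columns of $X$ are linearly independent. So $X\beta^\circ=Y$
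has a solution, and $\ker X$ lies in no coordinate hyperplane. A real vector space is
not a finite union of proper subspaces, so some $v\in\ker X$ has no zero coordinate.
For large $t$, every coordinate of $\beta^\circ+tv$ exceeds $a\lambda$ in absolute
value. There the loss vanishes and the penalty is locally constant, so
$\beta^\circ+tv$ is a local minimizer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:none}]
We have $w=1/|\zeta|$ and $w\varepsilon=\eta\sign(\zeta)$, with $\E w=5/6$ and
$\E\sign(\zeta)=1/3$. Hence
\[
\E G=\E(wxx^\top)=cA,\qquad -\E\xi=\E(w\varepsilon x)=0.48\lambda\mathbf 1 .
\]
Each entry of $G$ and $\xi$ is an average of $N$ independent variables in $[-1,1]$.
By Hoeffding's inequality, it deviates from its mean by more than $t=\lambda/100$
with probability at most $2e^{-Nt^2/2}=2p^{-9/2}$. With probability tending to one,
none of the $p^2+p$ entries does so. On that event,
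\[
0.47\lambda\le-\xi_j\le0.49\lambda,\qquad
\|G-cA\|_{\rm op}\le p\lambda/100=o(1).
\]
So for large $N$ we have $G\succeq\alpha I$ with $\alpha=c/20$, and
Assumptions~\ref{ass:pen}--\ref{ass:rsc} hold. Also $Q$ is coercive, so stationary
points exist.

Let $\hat\beta=\bs+\Delta$ be one. Then $G\Delta=-\xi-z$, where $|z_j|\le\lambda$,
$z_j\hat\beta_j\ge0$, and $z_j=0$ whenever $|\hat\beta_j|>a\lambda$. It follows that
$\|\Delta\|_2\le3\lambda\sqrt p/(2\alpha)=o(1)$, so $z_1=z_2=z_3=0$ for large $N$.
Moreover, $\|(G-cA)\Delta\|_\infty=O(\lambda^2p^{3/2})=o(\lambda)$. Put
$y=c\Delta/\lambda$ and $y_0=y_{p+1}=0$. For large $N$, uniformly over stationary
points,
\begin{equation}\label{eq:tri}
2.1y_j-y_{j-1}-y_{j+1}\ge0.45-z_j/\lambda,\qquad1\le j\le p .
\end{equation}

First, $y\ge0$. Indeed, at a negative minimum $y_j$ the left side of \eqref{eq:tri}
is negative. But $z_j\le0$ there, because either $j\le3$ or $\hat\beta_j<0$, so the
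right side is positive.

Now suppose $z_{k-2}=z_{k-1}=z_k=0$ for some $3\le k<p$. Multiply \eqref{eq:tri} at
$j=k-2,k-1,k$ by $1$, $2.1$ and $3.41$, respectively, and add:
\[
5.061y_k-y_{k-3}-3.41y_{k+1}\ge6.51\times0.45 .
\]
Hence $y_k>0.575$. At $j=k+1$, \eqref{eq:tri} then gives
$2.1y_{k+1}>0.575+0.45-1=0.025$. So $y_{k+1}>0.01=ca$, which means
$\hat\beta_{k+1}>a\lambda$ and $z_{k+1}=0$. By induction from $k=3$, all $p-3$
inactive coordinates exceed $a\lambda$. Together with $G\succeq\alpha I$, this gives
both lower bounds.
\end{proof}

\end{document}
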